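\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\eqn}[1]{(\ref{#1})}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Central Limit for the Product of Independent Random Matrices
without Freeness or Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ho showed that the logarithm of the central limit for a product of free
positive variables is the free sum of a semicircular and a uniform variable.
We replace freeness by conditions on second moments. The factors are
$e^{H_i}$, where the $H_i$ are independent Hermitian matrices with
$\E H_i=0$ and scalar $\E H_i^2$. For fixed total variance, Ho's law holds
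under Lindeberg's condition whenever the norms of the covariance matrices of
the entries have a sum tending to zero. If this sum and the norms $\|H_i\|$
are polylogarithmically small in the dimension, the extreme eigenvalues
converge as well. For identically distributed bounded $H_i$, the law holds
uniformly up to infinite total variance, provided that the covariance has a
spectral gap that dominates the small parameters.
\end{abstract}

\section{Introduction}

A product of many independent positive numbers close to one is approximately
log-normal. For free positive variables the logarithm does not turn the
product into a sum, and the limit is different. Ho \cite{ho} found that the
logarithm of the limit has the distribution $\nu_\xi$ of
\begin{equation}
\xi G+\tfrac12\xi^2F ,
\label{holaw}
\end{equation}
where $\xi^2$ is the accumulated variance, $G$ is standard semicircular, $F$
is uniform on $[-1,1]$, and $G$ and $F$ are free.

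The motivation in \cite{ho} is a cascade of random elements. For a cascade of
matrices, freeness corresponds to infinite dimension and to a uniformly random
rotation of all the modes between consecutive elements. An actual element may
couple only two neighboring modes. Two such elements usually commute, and are
then far from free.

Here \eqn{holaw} is proved without freeness. The factors are independent
positive matrices whose logarithms have mean zero, scalar mean square and a
small covariance norm. No unitary invariance and no independence among the
entries is assumed, and the factors may be arbitrarily sparse. Under further
hypotheses, stated in Sect.~\ref{sec:main}, the conclusion is strengthened in
two ways: it covers the extreme eigenvalues, and it is uniform in $\xi$ up to
$\xi=\infty$.

For free factors the theory is well developed. The limit appears in
\cite{bv,biane}, and other proofs of \eqn{holaw} are given in \cite{av,auer}.
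Triangular arrays are treated in \cite{bw,cg}, local limits in \cite{awz},
and rates of convergence in \cite{bgt}.

For matrices, the closest results known to us assume invariance or independent
entries. They include the limit of the unitarily invariant Brownian motions on
the general linear group \cite{kemp} and their strong convergence \cite{bcc},
random walks with invariant steps \cite{ahn,lima}, and Gaussian products
\cite{li}. For very long products, the Lyapunov spectrum is known for invariant
ensembles and for independent entries \cite{newman,isopi}, with estimates
jointly in the dimension and the number of factors in \cite{hp,hj}. Equally
spaced exponents at weak disorder are derived in \cite{rsb} from a random
phase hypothesis. The general norm bounds for products in \cite{hntw} need no
such structure, but they grow with the dimension and do not locate the edge of
the spectrum.

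For \emph{sums}, Bandeira, Boedihardjo and van Handel \cite{bbvh} discovered
that a small covariance norm forces free behavior, and Brailovskaya and van
Handel \cite{bvh} removed the Gaussian assumption. We use their trace
inequalities and the interpolation of \cite{bbvh}. For products, the errors
involve all the partial products, whose norms are exactly the quantities to be
estimated. We close this loop by a bootstrap in an auxiliary dimension of
controlled size. The resulting constants grow exponentially with $\xi^2$, so
large variance needs a separate argument, which is a contraction estimate for
the random walk induced on subspaces.

Sect.~\ref{sec:main} states the results. Sect.~\ref{sec:mom} estimates the
moment-generating function. Sects.~\ref{sec:bounded} and \ref{sec:large} prove
the limit theorems for bounded and for large variance. Sect.~\ref{sec:ex}
gives examples, including the free case, and Sect.~\ref{sec:con} concludes.

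\section{Main Results}
\label{sec:main}

We use the following known facts about the limit \cite{ho,biane}. The
exponential of \eqn{holaw} has the $S$-transform $\exp[-\xi^2(z+\frac12)]$, and
\[
M_\xi(s):=\int e^{sx}\,d\nu_\xi(x)=e^{\xi^2s/2}\,{}_1F_1(1-s;2;-\xi^2s).
\]
For $\xi>0$ the measure $\nu_\xi$ is symmetric, has a density, and has support
$[-c_\xi,c_\xi]$, where
\[
c_\xi=\xi\sqrt{1+\xi^2/4}+2\log\Bigl(\xi/2+\sqrt{1+\xi^2/4}\Bigr).
\]

Write $\Tr$ for the trace, $\tr$ for the normalized trace and $\|\cdot\|$ for
the operator norm. Let $N\ge2$, and let $H_1,\dots,H_n$ be independent
Hermitian $N\times N$ random matrices with
\begin{equation}
\E H_i=0,\qquad \E H_i^2=\sigma_i^2I .
\label{hyp}
\end{equation}
The positive product of the matrices $e^{H_i}$ is
\[
Y=gg^*,\qquad g=e^{H_1/2}e^{H_2/2}\cdots e^{H_n/2}.
\]
Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$, and $\mu_Y$ is the
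empirical distribution of the numbers $\log\lambda_j$. The Kolmogorov distance
is denoted by $d_K$.

For a centered random matrix $Z$, let
\[
v(Z)^2=\sup\bigl\{\E|\Tr ZA|^2:\ \Tr A^*A\le1\bigr\}.
\]
This is the norm of the covariance matrix of the entries of $Z$. The
parameters of the product are
\begin{align*}
\xi^2&=\sum_i\sigma_i^2, & v^2&=\sum_i v(H_i)^2,\\
\ell&=\sum_i\E\tr\bigl[H_i^2\min(1,|H_i|)\bigr], &
R&=\max_i\operatorname{ess\,sup}\|H_i\| .
\end{align*}
For bounded $\xi$, the condition $\ell\to0$ is Lindeberg's condition. Limits
are taken along arbitrary sequences of such products, in which $N$, $n$ and the
laws of the $H_i$ all may vary.

\begin{theorem}
\label{the1}
Assume \eqn{hyp} and $\xi\to\xi_0\in(0,\infty)$.
\begin{enumerate}[(a)]
\item If $v\to0$ and $\ell\to0$, then $d_K(\mu_Y,\nu_{\xi_0})\to0$ in
probability.
\item If $v^2\log^3N\to0$ and $R\log^2N\to0$, then in addition the spectrum of
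$\log Y$ converges to $[-c_{\xi_0},c_{\xi_0}]$ in Hausdorff distance, in
probability.
\end{enumerate}
\end{theorem}

Part (a) contains the limit theorem for free factors, as shown in
Sect.~\ref{sec:ex}. For identically distributed factors, the conditions in (b)
are those under which \cite{bvh} locates the spectrum of the sum $\sum_iH_i$.
Part (b) comes from a non-asymptotic form of Ho's moment-generating function.

\begin{theorem}
\label{the2}
For every $\Xi>0$ there are $C,\delta>0$, depending only on $\Xi$, with the
following property. Assume \eqn{hyp} and $\xi\le\Xi$, and let $P\ge\log N$ be
an integer with $P^3v^2+P^2R\le\delta$. Then for all integers $p$ with
$|p|\le P$,
\[
\left|\log\frac{\E\tr Y^p}{M_\xi(p)}\right|\le C\bigl(p^4v^2+|p|^3R\bigr).
\]
\end{theorem}

For unbounded variance, let the $H_i$ be copies of one matrix $H$ with
$\sigma_i=\sigma>0$. The map $\Phi(A)=\sigma^{-2}\E[HAH]$ fixes $I$, preserves
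the trace, and is a self-adjoint contraction for the inner product $\tr A^*B$.
Let $1-\gamma$ be its norm on the matrices of trace zero. When the gap $\gamma$
is positive, put
\[
\kappa=\frac{v(H)^2}{\sigma^2},\qquad
\varepsilon=\frac R\gamma+\frac\kappa{\sqrt\gamma}.
\]
These numbers do not depend on $n$.

\begin{theorem}
\label{the3}
Assume \eqn{hyp}, with identically distributed $H_i$, $\sigma>0$, $R\le1$ and
$\gamma>0$.
\begin{enumerate}[(a)]
\item There is an absolute constant $C$ such that for all $n$, all
$1\le k\le N$ and $q=k/N$,
\[
\E\Bigl|\frac1N\sum_{j\le k}\log\lambda_j-\frac{\xi^2}2q(1-q)\Bigr|
\le1+\xi+C\varepsilon\xi^2 .
\]
\item If $\varepsilon\to0$ and $\liminf\xi>0$, then $d_K(\mu_Y,\nu_\xi)\to0$ in
probability, however fast $n$ grows.
\item If moreover $\kappa\log^3N\to0$ and $R\log^2N\to0$, then the spectrum of
$c_\xi^{-1}\log Y$ converges to $[-1,1]$ in Hausdorff distance, in probability.
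\end{enumerate}
\end{theorem}

Dividing (a) by $n$ and applying Fatou's lemma shows that the uniform variable
in \eqn{holaw} describes the Lyapunov spectrum when $\varepsilon$ is small.

\begin{corollary}
Under the assumptions of Theorem \ref{the3}, the exponents
$\chi_j=\lim_{n\to\infty}n^{-1}\log\lambda_j$ satisfy
\[
\Bigl|\frac1N\sum_{j\le k}\chi_j-\frac{\sigma^2}2q(1-q)\Bigr|
\le C\varepsilon\sigma^2,\qquad q=k/N .
\]
\end{corollary}

\section{Moment-Generating Function for $\log Y$}
\label{sec:mom}

This section proves Theorem \ref{the2}. The product is compared with a product
of Gaussian factors, and the latter with a product of free factors.

Let $\|A\|_r=(\tr|A|^r)^{1/r}$, which increases with $r$. For a random matrix
$U$ and an integer $p\ge1$ put
\[
m_p(U)=\E\tr(UU^*)^p,\qquad [U]_p=\bigl(\E\|U\|_{6p}^{2p}\bigr)^{1/2p}.
\]
Then $[U]_p$ increases with $p$, and if $U$ has size $N'$,
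\begin{equation}
[U]_p\le m_{3p}(U)^{1/6p},\qquad [U]_p\le\bigl(N'm_p(U)\bigr)^{1/2p}.
\label{brackets}
\end{equation}
If $\mathcal L$ is a linear map from the matrices, with inner product
$\Tr A^*B$, to a Hilbert space, the definition of $v(Z)$ applied to each
coordinate gives
\begin{equation}
\E|\mathcal LZ|^2\le v(Z)^2\|\mathcal L\|_{\HS}^2 .
\label{vhs}
\end{equation}
In particular $v(H_i)^2\ge\sigma_i^2/N$.

The three inequalities below are due, in this order, to \cite{bvh},
\cite{buchholz} and \cite{bbvh}. We include the short proofs of the forms that
we need.

\begin{lemma}
\label{trace}
Let $A_1,\dots,A_k$ be deterministic matrices, let $r_j\in[1,\infty]$ satisfy
$\sum_j1/r_j\le1$, and put $\Pi=\prod_j\|A_j\|_{r_j}$. Let $X_1,X_2,\dots$ be
independent centered Hermitian matrices with $\E X_a^2=s_a^2I$.
\begin{enumerate}[(i)]
\item If $\|X_1\|\le R$ and $k\ge2$, then
$|\E\tr X_1A_1\cdots X_1A_k|\le R^{k-2}s_1^2\,\Pi$.
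\item If $k=2j$ and each of $X_1,\dots,X_j$ occurs twice in the list
$Z_1,\dots,Z_k$, then
$|\E\tr Z_1A_1\cdots Z_kA_k|\le s_1^2\cdots s_j^2\,\Pi$.
\item $|\E\tr X_1A_1X_2A_2X_1A_3X_2A_4|\le v(X_1)s_1v(X_2)s_2\,\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By multilinear complex interpolation it suffices to take one $r_j$ equal to $1$
and the others infinite. The patterns are preserved by cyclic rotation, up to
relabeling. So it suffices to bound
$\E\langle x,Z_1A_1\cdots A_{k-1}Z_ky\rangle$ for unit vectors $x,y$ and
contractions $A_j$. In (i) this is at most
$R^{k-2}\E[|X_1x|\,|X_1y|]\le R^{k-2}s_1^2$.

Write $X_a=\sum_l\zeta_{al}B_{al}$ with real orthonormal random coefficients
and deterministic Hermitian $B_{al}$, so that $\sum_lB_{al}^2=s_a^2I$. The map
$x\mapsto\sum_lB_{al}x\otimes e_l$ has norm $s_a$. The expectation in (ii) is a
composition in which the right occurrence of $X_a$ acts as this map and the
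left one as its adjoint, with a separate tensor factor for each $a$. This
proves (ii).

In (iii) the expression is $\E\langle A_1^*X_1x,\mathcal LX_1\rangle$, where
$\mathcal LB=\sum_lB_{2l}A_2BA_3B_{2l}y$. By \eqn{vhs} it is at most
$s_1v(X_1)\|\mathcal L\|_{\HS}$. Evaluating $\mathcal L$ on the matrix units
gives
\[
\|\mathcal L\|_{\HS}^2
\le\sum_b\Tr\Bigl|\sum_l(e_b^*A_3B_{2l}y)B_{2l}\Bigr|^2
\le v(X_2)^2\sum_l|B_{2l}y|^2=v(X_2)^2s_2^2 .\qedhere
\]
\end{proof}

Two kinds of factors will be used. An \emph{exponential factor} of variance
$\sigma^2$ is $e^{-\sigma^2/8}e^{H/2}$, where $H$ is Hermitian, $\E H=0$,
$\E H^2=\sigma^2I$ and $\|H\|\le R\le1$. A \emph{Gaussian factor} of variance
$s^2$ is $I+X/2$, where $X$ is a centered Gaussian Hermitian matrix with
$\E X^2=s^2I$.

\begin{lemma}
\label{replace}
Let $U$ and $V$ be independent products of independent factors of these kinds.
\begin{enumerate}[(a)]
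\item We have $m_p(U)\ge1$. If $U$ has total variance $t$, and $pR\le1$ for its
exponential factors, then $m_p(U)\le e^{p^2t}$.
\item Let $T=e^{-\sigma^2/8}e^{H/2}$ be an exponential factor, and let
$T'=\prod_{l=1}^m(I+X_l/2)$, where the $X_l$ are independent centered Gaussian
matrices with the covariance of $H/\sqrt m$. Let both be independent of
$(U,V)$. If $[U]_p,[V]_p\le L$ and $pRL^2\le\frac12$, then, with an absolute
constant $C$,
\[
|\log m_p(UTV)-\log m_p(UT'V)|\le Cp^3R\sigma^2L^6 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $e^x\ge1+x+x^2/3$ on $[-1,1]$ and $1+\sigma^2/3\ge e^{\sigma^2/4}$
for $\sigma\le1$, every factor $T$ has $\E T^2\ge I$. Hence $m_1(U)\ge1$, and
$m_p(U)\ge1$ by Jensen's inequality.

For the upper bound, append one factor $T$ and expand $\tr(U^*UT^2)^p$. For an
exponential factor, the linear terms have mean zero, and Lemma \ref{trace}(i)
gives
\[
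\frac{m_p(UT)}{m_p(U)}\le1+\sum_{k\ge2}\frac{p^k}{k!}R^{k-2}\sigma^2
\le e^{p^2\sigma^2}.
\]
For a Gaussian factor there are at most $\binom{2p}2^j/j!$ Wick terms with $j$
pairs. Lemma \ref{trace}(ii) bounds each by $(s^2/4)^jm_p(U)$, so the ratio is
at most $e^{p^2s^2/2}$.

(b) Put $a=m_p(UV)\ge1$, and note that $L\ge1$ and $\sigma\le R$. The trace
defining $m_p(Ue^{H/2}V)$ contains $2p$ copies of $Ue^{H/2}V$ or its adjoint.
Expand in powers of $H$. The coefficients of the terms of degree $k$ add up to
$p^k/k!$. Suppose that $H$ occurs in $j\le k$ of the copies in such a term. Use
the exponent $2p$ for each of the other copies, and the exponent $6p$ for $U$
and $V$ in these $j$ copies. For $k\ge2$, Lemma \ref{trace}(i), H\"older's
inequality and the independence of $U$ and $V$ bound the term by
\[
R^{k-2}\sigma^2\,
\E\bigl[\|UV\|_{2p}^{2p-j}(\|U\|_{6p}\|V\|_{6p})^j\bigr]
\le R^{k-2}\sigma^2a^{1-j/2p}L^{2j}\le R^{k-2}\sigma^2aL^{2k}.
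\]
The linear terms vanish. The quadratic terms with $H^2$ in one copy add up to
$ap\sigma^2/4$. Denote the sum of the other quadratic terms by $a\beta$. Then
$|\beta|\le p^2\sigma^2L^4/2\le1/8$, and
\[
m_p(Ue^{H/2}V)=a\bigl(1+p\sigma^2/4+\beta+\theta\bigr),\qquad
|\theta|\le p^3R\sigma^2L^6\le1/8 .
\]
Since $p^4\sigma^4L^8\le p^3R\sigma^2L^6$, it follows that
$\log[m_p(UTV)/a]=\beta+O(p^3R\sigma^2L^6)$.

In the Wick expansion of $m_p(UT'V)$, a pair consists of an index $l$ and two
distinct copies. The terms with one pair add up to the same $a\beta$. By Lemma
\ref{trace}(ii) and the same use of H\"older's inequality, the terms with $j$
pairs add up in absolute value to at most
\[
\frac a{j!}\Bigl[m\binom{2p}2\frac{\sigma^2L^4}{4m}\Bigr]^j
\le\frac a{j!}\Bigl(\frac{p^2\sigma^2L^4}2\Bigr)^j .
\]
Thus $\log[m_p(UT'V)/a]=\beta+O(p^4\sigma^4L^8)$, which proves (b).
\end{proof}

Next consider finitely many independent Gaussian factors $I+X_i/2$, with
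variances $s_i^2$, such that $\sum_is_i^2=\xi^2$ and $\sum_iv(X_i)^2=v^2$.
Write $X_i=\sum_l\zeta_{il}B_{il}$ with independent standard normal
$\zeta_{il}$. Following \cite{bbvh}, fix an integer $Q$ and put
\[
X_i^r=\sum_lB_{il}\otimes\bigl(\sqrt{1-r}\,D_{il}+\sqrt r\,Z_{il}\bigr),
\qquad0\le r\le1 .
\]
Here the $D_{il}$ and $Z_{il}$ are independent $Q\times Q$ matrices, $D_{il}$
is diagonal with independent standard normal entries, and $Z_{il}$ is from the
Gaussian unitary ensemble with $\E Z_{il}^2=I$. Then
\[
\E(X_i^r)^2=s_i^2I,\qquad v(X_i^r)\le v(X_i),\qquad v(X_i^1)^2=v(X_i)^2/Q .
\]
For an interval $J$ of indices, possibly empty, let
$\Gamma_J=\prod_{i\in J}(I+X_i/2)$, and define $\Gamma_J^r$ likewise. The
matrix $\Gamma_J^0$ is a direct sum of copies of $\Gamma_J$, so
$m_p(\Gamma_J^0)=m_p(\Gamma_J)$.

\begin{lemma}
\label{interp}
With $L_p(r)=\max_J[\Gamma_J^r]_p$, every interval $J$ satisfies
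\[
\Bigl|\frac d{dr}\log m_p(\Gamma_J^r)\Bigr|\le p^4v^2\xi^2L_p(r)^8 .
\]
\end{lemma}

\begin{proof}
The trace defining $f(r)=m_p(\Gamma_J^r)$ is a cyclic word made of $2p$ copies
of $\Gamma_J^r$ or its adjoint. Deleting the $i$th factor from two of the
copies leaves two arcs $W$ and $W'$. Put $\Psi_i^e(A)=\E[X_i^eAX_i^e]$ for
$e=0,1$ and deterministic $A$. The covariance of $X_i^r$ is affine in $r$, so
Wick's formula gives
\[
f'(r)=\frac14\sum_{i\in J}\ \sum_{\text{pairs of copies}}
\E\tr\bigl[(\Psi_i^1-\Psi_i^0)(W)\,W'\bigr].
\]
The joint law of the $X_j^r$ is invariant under conjugation by signed
permutation matrices in the second tensor factor. Hence $\E W$ has the form
$B\otimes I$, on which $\Psi_i^1$ and $\Psi_i^0$ agree. Each summand would
therefore vanish if $W'$ were built from an independent copy of the family
$(X_j^r)$.

Build $W'$ instead from a jointly Gaussian copy with correlation $\rho$, and
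integrate the derivative in $\rho$ from $0$ to $1$. By Wick's formula,
differentiation deletes one factor from $W$ and one from $W'$, both with the
same index $j$, and pairs the two places. Thus $f'(r)$ is an integral over
$\rho$ of a sum of terms
\begin{equation}
\pm\frac1{16}\E\tr\bigl[\hat X_i^eA_1\hat X_j^rA_2\hat X_i^eA_3\hat X_j^rA_4\bigr].
\label{crossing}
\end{equation}
The hats denote copies independent of each other and of $A_1,\dots,A_4$. For
given $i$ and $j$ there are at most $2\binom{2p}2p^2\le4p^4$ terms.

The four deleted factors lie in $b\in\{2,3,4\}$ of the $2p$ copies, and cut
these into $b+4$ pieces. Each uncut copy and each piece lies within one of the
two arcs, so it has the law of some $\Gamma_{J'}^r$ or its adjoint. The pieces
of any one copy involve disjoint sets of indices, so they are independent.
Apply Lemma \ref{trace}(iii) with the exponent $2p$ for the uncut copies and
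$6p$ for the pieces. This is allowed because $(b+4)/6p\le b/2p$. Then apply
H\"older's inequality in the expectation, with the exponent $2p$ for each of
the $2p$ copies. This bounds \eqn{crossing} by
\[
\tfrac1{16}\,v(X_i)s_i\,v(X_j)s_j\,f(r)^{1-b/2p}L_p(r)^{b+4}.
\]
Finally, $f(r)\ge1$, $L_p(r)\ge1$ and $(\sum_iv(X_i)s_i)^2\le v^2\xi^2$.
\end{proof}

As $Q\to\infty$, the crossing pairings in the Wick expansion of
$m_p(\Gamma_J^1)$ disappear. A noncrossing pairing is evaluated by removing
adjacent pairs with $\sum_lB_{il}^2=s_i^2I$. So $m_p(\Gamma_J^1)$ tends to
$m_p^{\free}(J)$, the $p$th moment of the free multiplicative convolution of
the laws of $(1+s_iG/2)^2$, $i\in J$. By \eqn{brackets} and Lemma
\ref{replace}(a), $L_p(r)\le e^{3p\xi^2/2}$ for every $Q$. Lemma \ref{interp}
therefore gives, in every dimension,
\begin{equation}
|\log m_p(\Gamma_J)-\log m_p^{\free}(J)|\le p^4v^2\xi^2e^{12p\xi^2}.
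\label{crude}
\end{equation}

The free cumulants of $(1+sG/2)^2$ are $1+s^2/4$, $s^2+O(s^3)$, and $O(s^3)$
from the third on. The logarithm of its $S$-transform is thus
$-s^2(z+\frac14)+O(s^3)$, coefficient by coefficient. Put
$t_J=\sum_{i\in J}s_i^2$. Multiplying the $S$-transforms shows that, for fixed
$p$ and bounded $\xi$, uniformly in $J$,
\begin{equation}
m_p^{\free}(J)=e^{-pt_J/4}M_{\sqrt{t_J}}(p)+O(\max_is_i).
\label{freelimit}
\end{equation}

It remains to remove the exponential factor from \eqn{crude} and to return to
the original product.

\begin{proof}[Proof of Theorem \ref{the2}]
Changing every $H_i$ to $-H_i$ changes $Y$ to $Y^{-1}$, and $M_\xi$ is even. So
let $1\le p\le P$. Constants depend only on $\Xi$, and $\delta$ is taken
sufficiently small.

Associate with each $H_i$ the matrices $T_i$ and $T_i'$ of Lemma
\ref{replace}(b), independently for different $i$. The $nm$ Gaussian factors in
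the $T_i'$ have the same parameters $\xi$ and $v$ as the $H_i$. Since
$M_{\sqrt{t_J}}(P)\le e^{Pc_\Xi}$, \eqn{freelimit} shows that for large $m$,
\[
\max_Jm_P^{\free}(J)^{1/2P}\le K:=2e^{c_\Xi/2}.
\]

Take $Q=\lceil e^{12P\xi^2}\rceil$. Applying \eqn{crude} to the family
$(X_i^1)$, whose covariance parameter is $v^2/Q$, gives
\begin{equation}
|\log m_p(\Gamma_J^1)-\log m_p^{\free}(J)|\le p^4v^2\xi^2 .
\label{endpoint}
\end{equation}
So the continuous function $K(r)=\max_Jm_P(\Gamma_J^r)^{1/2P}$ has
$K(1)\le2K$. This $Q$ is also small enough that \eqn{brackets} and
$P\ge\log N$ give
\[
L_p(r)\le L_P(r)\le(NQ)^{1/2P}K(r)\le CK(r).
\]
If $K(\cdot)\le4K$ on $[r,1]$, Lemma \ref{interp} yields
$K(r)\le2Ke^{CP^3v^2}\le3K$. By continuity, $K(r)\le3K$ on all of $[0,1]$.
Using Lemma \ref{interp} once more, together with \eqn{endpoint}, we get
\begin{equation}
|\log m_p(\Gamma_J)-\log m_p^{\free}(J)|\le Cp^4v^2 .
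\label{gauss}
\end{equation}

Now replace $T_k'$ by $T_k$ for $k=1,\dots,n$ in turn. Let $K_k$ be the maximum
of $m_P^{1/2P}$ over the products of consecutive members of the list
$T_1,\dots,T_k,T_{k+1}',\dots,T_n'$. Then $K_0\le3K$. If $K_{k-1}\le4K$, then
by \eqn{brackets} Lemma \ref{replace}(b) applies with $L=8K$, for all $p\le P$,
to every such product that contains the $k$th member. Hence
$K_k\le K_{k-1}e^{CP^2R\sigma_k^2}$. By induction,
$K_k\le3Ke^{CP^2R\xi^2}\le4K$ for all $k$. Adding the errors of the $n$
replacements gives
\[
|\log m_p(T_1\cdots T_n)-\log m_p(T_1'\cdots T_n')|\le Cp^3R .
\]
Here $m_p(T_1\cdots T_n)=e^{-p\xi^2/4}\E\tr Y^p$. Combine this with \eqn{gauss}
and let $m\to\infty$ in \eqn{freelimit}.
\end{proof}

\section{Products with Bounded Variance}
\label{sec:bounded}

In Theorem \ref{the1}(a) the matrix $Y$ may have no finite moments. The next
lemma allows truncation.

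\begin{lemma}
\label{stable}
Let $(T_i,\tilde T_i)$ be independent pairs of Hermitian random matrices.
Suppose that $\|\E T_i-I\|$ and $\|\E(T_i-I)^2\|$ are at most $b_i$, that the
same holds for $\tilde T_i$, and that $\sum_ib_i\le b$. Put
$\Delta_i=T_i-\tilde T_i$. Then, with $C$ depending only on $b$,
\[
\E\|T_1\cdots T_n-\tilde T_1\cdots\tilde T_n\|_2^2
\le C\sum_i\bigl(\|\E\Delta_i\|_2+\E\|\Delta_i\|_2^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $g_k$ and $\tilde g_k$ be the products of the first $k$ factors. Since
$\E T_i^2\le(1+3b_i)I$, we have $\E g_k^*g_k\le CI$, and likewise for
$\tilde g_k$. Put $D_k=g_k-\tilde g_k$ and $d_k^2=\E\|D_k\|_2^2\le C$. From
$D_k=D_{k-1}T_k+\tilde g_{k-1}\Delta_k$ and independence,
\[
d_k^2\le(1+3b_k)d_{k-1}^2+C\,\E\|\Delta_k\|_2^2
+Cd_{k-1}\|\E\Delta_kT_k\|_2 .
\]
By duality and the Cauchy--Schwarz inequality,
$\|\E\Delta_k(T_k-I)\|_2^2\le b_k\E\|\Delta_k\|_2^2$. Therefore
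\[
d_k^2\le(1+Cb_k)d_{k-1}^2+C\bigl(\|\E\Delta_k\|_2+\E\|\Delta_k\|_2^2\bigr),
\]
and the lemma follows by iteration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the1}]
(a) We first truncate the $H_i$ in a way that preserves \eqn{hyp}. Put
$\eta=\ell^{1/4}$, which we may assume to be at most $1/4$. By functional
calculus let $H_i'=H_i1_{|H_i|\le\eta}$ and $H_i''=H_i-H_i'$. Then
$\sum_i\E\|H_i''\|_2^2\le\eta^3$ and $\sigma_i\le2\eta$. With independent
symmetric signs $\omega_i$, define
\[
\tilde H_i=H_i'-\E H_i'
+\omega_i\bigl[\E(H_i'')^2+(\E H_i'')^2\bigr]^{1/2}.
\]
The matrix in square brackets equals $\sigma_i^2I-\E(H_i'-\E H_i')^2$. Hence
$\tilde H_i$ satisfies \eqn{hyp} with the same $\sigma_i$, and
\begin{equation}
\|\tilde H_i\|\le4\eta,\qquad
\sum_i\E\|H_i-\tilde H_i\|_2^2\le2\eta^3 .
\label{trunc}
\end{equation}
Let $\tilde g$ and $\tilde Y$ be the corresponding products. Fix $p\ge1$.
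Constants may now depend on $p$ and $\xi_0$.

\emph{Mean of $\tr\tilde Y^p$.} Let $(X_i,\tilde X_i)$ be independent centered
Gaussian pairs with the joint covariance of $(H_i,\tilde H_i)$. Put
$\Gamma=\prod_i(I+X_i/2)$ and $\tilde\Gamma=\prod_i(I+\tilde X_i/2)$. By
\eqn{crude} and \eqn{freelimit},
$m_p(\Gamma)\to e^{-p\xi_0^2/4}M_{\xi_0}(p)$. By Lemma \ref{stable} and
\eqn{trunc}, $\E\|\Gamma-\tilde\Gamma\|_2^2\to0$. Every fixed moment of the two
products is bounded by Lemma \ref{replace}(a), so H\"older's inequality shows
that $m_p(\tilde\Gamma)$ has the same limit.

Replace the factors of $\tilde\Gamma$ one at a time by
$e^{-\sigma_i^2/8}e^{\tilde H_i/2}$. For small $\eta$, \eqn{brackets} and Lemma
\ref{replace}(a) allow $L=e^{3p\xi^2/2}$ in Lemma \ref{replace}(b), with $m=1$.
The total change of $\log m_p$ is $O(\eta)$. Thus
$\E\tr\tilde Y^p\to M_{\xi_0}(p)$.

\emph{Variance.} Let $\Theta=\tr\tilde Y^p$, and let $\Theta_i$ be its value
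when $\tilde H_i$ is set to zero. Write $\tilde g=Ue^{\tilde H_i/2}V$ and
$w=(\|U\|_{8p}\|V\|_{8p})^{2p}$. Lemma \ref{replace}(a) gives $\E w^2\le C$.
Expanding the exponential and using H\"older's inequality, we get
\[
|\Theta-\Theta_i-\tr\tilde H_iA|\le C\eta\|\tilde H_i\|_2\,w,
\qquad\|A\|_2\le pw,
\]
where $A$ depends only on $U$ and $V$. Consequently
\[
\E(\Theta-\Theta_i)^2\le
C\bigl(v(H_i)^2+\E\|H_i-\tilde H_i\|_2^2+\eta^2\sigma_i^2\bigr).
\]
By the Efron--Stein inequality, $\operatorname{Var}\Theta\le C(v^2+\eta^2)\to0$.
The limit has compact support, so the method of moments shows that the
spectral distribution of $\tilde Y$ converges weakly, in probability, to the
image of $\nu_{\xi_0}$ under the exponential map.

\emph{Removing the truncation.} Let $f(x)=e^{x/2}$ on $[-1,1]$, extended
continuously by constants. Then $f$ is Lipschitz and
\[
|f(x)-1-x/2-x^2/8|\le Cx^2\min(1,|x|).
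\]
Lemma \ref{stable} applies to $T_i=f(H_i)$ and
$\tilde T_i=f(\tilde H_i)=e^{\tilde H_i/2}$, with $b_i=C\sigma_i^2$. Lipschitz
functions of Hermitian matrices are Lipschitz for $\|\cdot\|_2$, so
$\sum_i\E\|\Delta_i\|_2^2\le C\eta^3$. The matrices $H_i$ and $\tilde H_i$ have
the same mean and mean square, so $\|\E\Delta_i\|\le C\sigma_i^2$ and
$\sum_i\|\E\Delta_i\|_1\le C(\ell+\eta)$. Using $\|A\|_2^2\le\|A\|\,\|A\|_1$,
we obtain $\sum_i\|\E\Delta_i\|_2\le C(\ell+\eta)^{1/2}$. Hence
\[
\E\|T_1\cdots T_n-\tilde g\|_2^2\to0 .
\]
Moreover, the expected rank of $g-T_1\cdots T_n$ is at most
$\sum_i\E\Tr1_{|H_i|>1}\le N\ell$. By the Hoffman--Wielandt and rank
inequalities for singular values, $Y$ and $\tilde Y$ have the same limiting
spectral distribution. It has no atoms, so the convergence holds in $d_K$,
which is unchanged by taking logarithms.

(b) Part (a) applies because $\ell\le R\xi^2$. Also $N\to\infty$, because
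$v^2\ge\xi^2/N$. Choose $P$ with $P/\log N\to\infty$ and $P^3v^2+P^2R\to0$.
Theorem \ref{the2} and $M_\xi(\pm P)\le e^{Pc_\xi}$ give
\begin{equation}
\E\|Y^{\pm1}\|^P\le N\,\E\tr Y^{\pm P}\le e^{P(c_\xi+o(1))}.
\label{norm}
\end{equation}
By Markov's inequality, the spectrum of $\log Y$ lies in any given neighborhood
of $[-c_{\xi_0},c_{\xi_0}]$ with probability tending to one. By (a), it meets
any given open subinterval with probability tending to one.
\end{proof}

\section{Products with Large Variance}
\label{sec:large}

This section proves Theorem \ref{the3}, under its assumptions. As is usual for
Lyapunov exponents \cite{newman,rsb}, we follow the growth of volume along a
random walk of subspaces. Without invariance the law of these subspaces is
unknown. The point is that only the image of their projections under $\Phi$ is
needed, and this image stays close to a scalar. All constants $C$ are absolute.

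Let $W$ be an $N\times k$ isometry and $q=k/N$. Associate with its range the
Hermitian unitary $S=2WW^*-I$ and the traceless matrix
\[
D=\Phi(S)-(2q-1)I .
\]
Let $S(t)$ and $D(t)$ be the same objects for the range of $e^{tH/2}W$, and put
$\phi(t)=N^{-1}\log\det(W^*e^{tH}W)$.

\begin{lemma}
\label{contract}
For deterministic $W$ we have $\E\phi(1)^2\le\sigma^2$, and
\begin{align}
\bigl|\E\phi(1)-\tfrac12\sigma^2q(1-q)\bigr|&\le\sigma^2(\|D\|_2+R),
\label{growth}\\
\E\|D(1)\|_2^2&\le(1-\tfrac14\gamma\sigma^2)\|D\|_2^2
+C\gamma\sigma^2\varepsilon^2 .
\label{drift}
\end{align}
\end{lemma}

\begin{proof}
Differentiation gives, with the argument $t$ omitted,
\begin{align*}
S'&=\tfrac12(H-SHS), & S''&=\tfrac12SHSHS-\tfrac14(H^2S+SH^2),\\
\phi'&=\tfrac12\tr[(I+S)H], & \phi''&=\tfrac14\tr(H^2-SHSH).
\end{align*}
Thus $|\phi'|\le\|H\|_2$, which gives the first claim, and
$|\phi'''|\le R\|H\|_2^2$. At $t=0$ we have $\E\phi'=0$ and
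\[
\E\phi''=\tfrac14\sigma^2\bigl[1-\tr S\Phi(S)\bigr]
=\sigma^2q(1-q)-\tfrac14\sigma^2\tr SD .
\]
Taylor's formula proves \eqn{growth}.

Put $\Delta=S(1)-S$. Then $D(1)=D+\Phi(\Delta)$, so
\begin{equation}
\E\|D(1)\|_2^2=\|D\|_2^2+2\tr[\Phi(D)\,\E\Delta]+\E\|\Phi(\Delta)\|_2^2 .
\label{square}
\end{equation}

To estimate $\E\Delta$, take a deterministic unit vector $x$ and let
$h(x)=\sup_{0\le t\le1}|HS(t)x|$. The equation for $S'$ gives
$h(x)\le|HSx|+\frac12R(|Hx|+h(x))$. Since $R\le1$, this gives
$h(x)\le2|HSx|+|Hx|$, and so $\E h(x)^2\le9\sigma^2$. Now $S'''(t)$ is a fixed
linear combination of words in $H$ and $S(t)$. Each word contains $H$ three
times, begins with $H$ or $S(t)H$, and ends with $H$ or $HS(t)$. Hence
\[
|\langle x,S'''(t)y\rangle|\le CR\,(|Hx|+h(x))(|Hy|+h(y)),
\]
and $\|\E S'''(t)\|\le CR\sigma^2$. By Taylor's formula, in operator norm,
\[
\E\Delta=\tfrac14\sigma^2\bigl[S\Phi(S)S-S\bigr]+O(R\sigma^2).
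\]
Write $S^\circ=S-(2q-1)I$. Then $S\Phi(S)S-S=SDS-S^\circ$ and
$\Phi(S^\circ)=D$. Self-adjointness gives $\tr[\Phi(D)S^\circ]=\|D\|_2^2$, and
the gap gives $\tr[\Phi(D)SDS]\le(1-\gamma)\|D\|_2^2$. So the middle term of
\eqn{square} is at most
\[
-\tfrac12\gamma\sigma^2\|D\|_2^2+CR\sigma^2\|D\|_2
\le-\tfrac14\gamma\sigma^2\|D\|_2^2+CR^2\sigma^2/\gamma .
\]

For the last term, let $\hat H$ be an independent copy of $H$. The matrix of
$\Phi$ is $\sigma^{-2}\E[H\otimes\bar H]$, so
$\|\Phi\|_{\HS}^2=\sigma^{-4}\E|\Tr H\hat H|^2\le\kappa N$. By \eqn{vhs}, every
centered $Z$ satisfies
\begin{equation}
\E\|\Phi(Z)\|_2^2\le\kappa\,v(Z)^2 .
\label{noise}
\end{equation}
Since $v(SHS)=v(H)$, we get $\E\|\Phi(S'(0))\|_2^2\le\kappa^2\sigma^2$. Also
$\|\Delta-S'(0)\|_2\le R\|H\|_2$. The last term of \eqn{square} is therefore at
most $2\sigma^2(\kappa^2+R^2)$. As $R^2/\gamma+\kappa^2\le\gamma\varepsilon^2$,
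this proves \eqn{drift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the3}]
(a) Let $W_0$ be a uniformly distributed $N\times k$ isometry, independent of
the $H_i$. Let $W_i$ be an isometry onto the range of $e^{H_i/2}W_{i-1}$, with
associated matrices $S_i$ and $D_i$. The matrix $S_0-(2q-1)I$ is traceless and
unitarily invariant, so its covariance is scalar on the traceless matrices. The
norm of this covariance is at most $N/(N^2-1)\le2/N\le2\kappa$. By \eqn{noise},
$\E\|D_0\|_2^2\le2\kappa^2$. Induction with \eqn{drift} gives
$\E\|D_i\|_2^2\le C\varepsilon^2$ for all $i$.

Volumes multiply along the walk, so
\[
\frac1N\log\det(W_0^*YW_0)
=\sum_{i=1}^n\frac1N\log\det(W_{i-1}^*e^{H_i}W_{i-1}).
\]
Subtracting the conditional means of the summands leaves a martingale of
variance at most $\xi^2$. With \eqn{growth}, this gives
\begin{equation}
\E\Bigl|\frac1N\log\det(W_0^*YW_0)-\frac{\xi^2}2q(1-q)\Bigr|
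\le\xi+C\varepsilon\xi^2 .
\label{volume}
\end{equation}

Let $B$ be the top $k\times k$ block of $W_0$ in an ordered eigenbasis of $Y$.
By the Cauchy--Binet formula,
\[
\lambda_1\cdots\lambda_k\,|\det B|^2\le\det(W_0^*YW_0)
\le\lambda_1\cdots\lambda_k .
\]
In this basis $W_0$ has the law of $Z(Z^*Z)^{-1/2}$, where $Z$ is an
$N\times k$ standard complex Gaussian matrix. Apply Gram--Schmidt
orthogonalization to $Z$ and to its top block. With $\psi$ the digamma
function, this gives
\[
-\E\log|\det B|^2=\sum_{j=1}^k[\psi(j+N-k)-\psi(j)]
=\sum_{j=1}^k\ \sum_{l=j}^{j+N-k-1}\frac1l\le N,
\]
because each $l<N$ occurs at most $l$ times. Together with \eqn{volume}, this
proves (a).

(b) Here $R\to0$ and $\kappa\to0$, so $N\to\infty$. By passing to subsequences,
we may assume that $\xi$ converges in $(0,\infty]$. If the limit is finite,
then (b) and (c) follow from Theorem \ref{the1}, since $v^2=\kappa\xi^2$ and
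$\ell\le R\xi^2$. So let $\xi\to\infty$.

Let $\Lambda$ be the piecewise linear function on $[0,1]$ with
$\Lambda(k/N)=(N\xi^2)^{-1}\sum_{j\le k}\log\lambda_j$. By (a),
$\Lambda(q)\to q(1-q)/2$ in probability for every $q$. Since $\Lambda$ is
concave, its one-sided derivatives tend to $\frac12-q$ in probability for
$0<q<1$. These derivatives are the quantiles of the spectral distribution of
$\xi^{-2}\log Y$, in decreasing order. That distribution therefore tends to the
uniform law on $[-\frac12,\frac12]$. So does the law of $G/\xi+F/2$. The limit
has no atoms, and (b) follows.

(c) Again let $\xi\to\infty$, so that $c_\xi\sim\xi^2/2$. Fix $b>0$ and cut the
product into at most $\xi^2/b^2+1$ consecutive blocks, each of variance at most
$(b+1)^2$. Theorem \ref{the2} with $\Xi=b+1$ gives \eqn{norm} uniformly for the
positive product $Y'$ of each block. By Jensen's inequality,
$\E\log^+\|Y'\|\le c_{b+1}+o(1)$. The norm $\|Y\|=\|g\|^2$ is at most the
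product of the norms $\|Y'\|$, so
\[
\limsup\ \xi^{-2}\,\E\log^+\|Y\|\le c_{b+1}/b^2 .
\]
The right side tends to $\frac12$ as $b\to\infty$. By (b), the nonnegative
variable $\xi^{-2}\log^+\|Y\|$ is at least $\frac12-o(1)$ with probability
tending to one. It therefore converges to $\frac12$ in probability. The same
holds for $Y^{-1}$, on changing $H$ to $-H$. By (b), the rescaled spectrum
becomes dense between the two edges.
\end{proof}

\section{Examples}
\label{sec:ex}

\emph{Free factors.} Let $x_1,x_2,\dots$ be identically distributed free
positive variables whose logarithms have mean zero and variance $\xi_0^2>0$, as
in \cite{ho}. Take $H_i=n^{-1/2}U_iAU_i^*$, where the $U_i$ are independent
Haar unitaries and $A$ is a traceless real diagonal matrix. Choose $A$ so that
its spectral distribution tends to the law of $\log x_1$, together with its
second moment, as $N\to\infty$. Then \eqn{hyp} holds and
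$v^2=N\xi^2/(N^2-1)$.

For fixed $n$, asymptotic freeness \cite{voiculescu} shows that the spectral
distribution of $Y$ tends to that of
$x_1^{1/\sqrt n}\boxtimes\cdots\boxtimes x_n^{1/\sqrt n}$. Unbounded laws are
covered by truncation and the rank inequality. Now let $n\to\infty$, with $N$
growing sufficiently fast. Then $\ell\to0$, and Theorem \ref{the1}(a) gives the
limit \eqn{holaw} for the free product.

\emph{Couplers on a graph.} Fix a simple $d$-regular graph on $N$ modes. Each
element of the cascade chooses a uniform edge $\{a,b\}$ and an independent
uniform phase $\theta$, and
\[
H=R\,\bigl(e^{\mathrm i\theta}e_ae_b^*+e^{-\mathrm i\theta}e_be_a^*\bigr).
\]
Each factor acts on two modes only, and two given factors commute with
probability at least $1-4/N$. Direct computation gives $\sigma^2=2R^2/N$ and
$\kappa=1/d$. The map $\Phi$ annihilates the off-diagonal entries and acts on
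the diagonal as the simple random walk on the graph. So $\gamma$ is the
absolute spectral gap of that walk. Theorems \ref{the1} and \ref{the3} give the
following.

\begin{corollary}
For this cascade, with $\xi^2=2nR^2/N$, the following hold in probability.
\begin{enumerate}[(a)]
\item If $\xi\to\xi_0\in(0,\infty)$, $d\to\infty$ and $R\to0$, then
$d_K(\mu_Y,\nu_{\xi_0})\to0$, whatever the graphs are.
\item If also $d/\log^3N\to\infty$ and $R\log^2N\to0$, then
$\log\lambda_1\to c_{\xi_0}$ and $\log\lambda_N\to-c_{\xi_0}$.
\item If $\gamma d^2\to\infty$, $R/\gamma\to0$ and $\liminf\xi>0$, then
$d_K(\mu_Y,\nu_\xi)\to0$, with no upper bound on $n$.
\end{enumerate}
\end{corollary}

For a ring in which each mode is coupled to its $d$ nearest neighbors, with
$d\ge4$ even, $\gamma$ has order $(d/N)^2$. Part (c) then applies when
$d/\sqrt N\to\infty$ and $R=o(d^2/N^2)$.

\emph{Role of the hypotheses.} If the $H_i$ are diagonal with independent
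symmetric entries $\pm\xi/\sqrt n$, then $v=\xi$, and $\mu_Y$ tends to a normal
law as $n,N\to\infty$. So the condition $v\to0$ cannot be dropped. A direct sum
of two equally large cascades with different variances has as its limit a
mixture of two laws $\nu_\xi$, whose support is wider than that for the average
variance. So \eqn{hyp} cannot be replaced by a condition on $\E\tr H_i^2$
alone.

Some relation between $N$ and the other parameters is needed in Theorem
\ref{the1}(b). In the graph cascade, $\|\log Y\|\ge nR/2=N\xi^2/4R$ with
positive probability, because all the elements may choose the same edge and
nearly the same phase. A direct sum of sufficiently many independent copies of
the cascade has the same $\xi$, $v$, $\ell$ and $R$, and has such an outlier
with probability close to one.

\section{Conclusion}
\label{sec:con}

The law $\xi G+\frac12\xi^2F$ governs products of independent positive matrices
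that need be neither free nor invariant. For centered logarithms with scalar
mean square and fixed total variance, Lindeberg's condition and a vanishing
covariance parameter suffice. Polylogarithmic smallness also gives the extreme
eigenvalues. For identically distributed bounded factors, a sufficient spectral
gap makes the result uniform in the number of factors. We do not know whether
the gap is necessary, and we do not claim that the powers of $\log N$ are
optimal.

\end{document}
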